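\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\s}{\mathbf s}
\newcommand{\g}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bd}{\mathbf d}
\newcommand{\bH}{\mathbf H}
\newcommand{\bT}{\mathbf T}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\Cns}{C_{\rm ns}}
\newcommand{\flow}{f_{\rm low}}

\title{A Path-Length Proof of the Complexity Bound for the\\ Adaptive Homogeneous Tensor Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Chen, and Zhou showed that their Adaptive Homogeneous Tensor Method (Ada--HTM) reaches an $\epsilon$-stationary point in $O(\epsilon^{-(p+1)/p})$ evaluations, under smoothness, nondegeneracy, and local-refinement conditions. We give a short, self-contained proof that uses a subset of their hypotheses. Put $\delta=\epsilon^{(p+1)/(4p)}$. Boundary steps lower the objective by a multiple of $\delta^2$ per unit of distance travelled, so the trust-region radii sum to $O(\delta^{-2})$. Each radius is at least a multiple of $\delta^2$, so there are $O(\delta^{-4})$ iterations. Negative and weak curvature are covered by one estimate, rejected steps need no separate count, and the final step needs neither a convexity argument nor Newton refinement. We also derive the authors' equivalence between the shifted cubic spherical problem and its multilinear formulation from one classical identity, with a smaller shift.
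\end{abstract}

\section{Introduction}

For a function $f:\R^n\to\R$ that is bounded below and has a Lipschitz continuous $p$th derivative, adaptive regularization finds a point with $\|\nabla f\|\le\epsilon$ in
\[
O\big(\epsilon^{-\frac{p+1}{p}}\big)
\]
evaluations~\cite{BGMST}. Its steps come from a regularized version of the Taylor model
\[
T_p(\x,\s):=f(\x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(\x)[\s]^j .
\]
Zhu, Chen, and Zhou~\cite{ZCZ} instead restrict $T_p$ to a sphere of adaptively chosen radius. Their main theorem \cite[Theorem~4.6]{ZCZ} states that the resulting method, Ada--HTM, has the same complexity order under additional local conditions. For $p=3$ they also show that a quadratic shift makes the spherical subproblem equivalent to a three-block multilinear problem \cite[Theorems~3.1 and~3.2]{ZCZ}.

The complexity proof in~\cite{ZCZ} passes through ten intermediate statements, besides Taylor's theorem. It counts successful, unsuccessful, and near-stationary iterations separately. This paper charges all of them to one quantity, the length of the path of iterates.

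Specifically, we obtain the following simplifications.
\begin{itemize}
\item \emph{One count.} A single linear recursion for the radius bounds the number of all boundary iterations (Theorem~\ref{thm:main}). It also covers runs that leave the large-gradient regime and later return to it.
\item \emph{One curvature estimate.} At the prescribed radius, a nondegenerate cubic term acts as negative curvature. The weak-curvature case therefore needs no descent estimate of its own (Lemma~\ref{lem:near}), and one of the two families of smallness conditions in~\cite{ZCZ} can be dropped.
\item \emph{No local convergence theory.} The last step only requires that the model minimizer be interior (Lemma~\ref{lem:convex}).
\item \emph{One identity for the cubic subproblem.} Equality of the optimal values and recovery of minimizers follow together from the factorization of $X^3+Y^3+Z^3-3XYZ$ (Theorem~\ref{thm:cubic}).
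\end{itemize}

\paragraph{Related work: TR complexity and multilinear forms.}
The algorithm, its assumptions, and the comparison with a reference step are due to~\cite{ZCZ}, and our three lemmas shorten estimates made there. Lemma~\ref{lem:far} is the standard trust-region (TR) argument that small radii succeed \cite[Theorem~6.4.2]{CGT}. Bounding a sum over all TR iterations by the sum over successful ones goes back to Powell~\cite{Powell}. Sums of squared radii, and potentials combining the objective with the radius, yield complexity bounds in~\cite{GRVZ,BCMS}. Our observation is that Powell's device applies across the regimes of Ada--HTM, because they guarantee the same order of decrease per unit length. Short analyses of other TR methods, with quadratic models, are given in~\cite{CLR}.

For cubic problems, the closest earlier result is due to Nguyen, Tudisco, Gautier, and Hein \cite[Theorem~3.3]{NTGH}. They show that if a symmetric trilinear form satisfies $F(\x,\y-\z,\y-\z)\ge0$ for all $\x,\y,\z$ in a compact set, then its maximum over such triples is attained on the diagonal. The equality of values in Theorem~\ref{thm:cubic} is in substance an instance of their result. We prove it directly and keep a remainder term that identifies the minimizers.

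\paragraph{Organization of the Paper}
Section~\ref{sec:framework} recalls the method, and Section~\ref{sec:cubic} treats the cubic subproblem. The main theorem is proved in Section~\ref{sec:complexity}, which is independent of Section~\ref{sec:cubic}.

\paragraph{Preliminaries}
Vectors carry the Euclidean norm. For a tensor $\B$ of order $j$, $\|\B\|$ is the maximum of $|\B[\bu_1,\dots,\bu_j]|$ over unit vectors. It is at most the Frobenius norm $\|\B\|_F$. At an iterate $\x_k$ we write $f_k=f(\x_k)$, $\g_k=\nabla f(\x_k)$, $\bH_k=\nabla^2f(\x_k)$, and $\lambda_k=\lambda_{\min}(\bH_k)$. Throughout, $p\ge3$, $0<\epsilon<1$, and
\[
\delta:=\epsilon^{\frac{p+1}{4p}}\in(0,1).
\]
The thresholds $\epsilon^a$ and $\epsilon^b$ of~\cite{ZCZ} are $\delta^2$ and $\delta$, and the target bound is $O(\delta^{-4})$.

\section{The Homogeneous Tensor Framework}\label{sec:framework}

\paragraph{Homogeneous representation}
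Write $\tilde\s=(1,\s^\top)^\top$. Homogenizing $T_p(\x_k,\cdot)$ gives a symmetric tensor $\mathcal A_k$ of order $p$ with $T_p(\x_k,\s)=\mathcal A_k[\tilde\s]^p$. Ada--HTM uses this form to generate a candidate step of prescribed length. The analysis allows any candidate of that length.

\subsection{The adaptive method}

Given $r>0$ and a unit vector $\bu$, call $\s$ a \emph{safeguarded step for $(r,\bu)$} at $\x_k$ if
\begin{equation}\label{eq:safeguard}
\|\s\|=r\qquad\text{and}\qquad T_p(\x_k,\s)\le T_p(\x_k,r\bu).
\end{equation}
In~\cite{ZCZ} such a step is obtained by taking the better of the candidate and the reference step $r\bu$. Let $\bu_k$ be a unit eigenvector of $\bH_k$ for $\lambda_k$, with its sign chosen so that $\nabla^3f(\x_k)[\bu_k]^3\le0$.

\begin{algo}[Ada--HTM~\cite{ZCZ}]\label{alg}
Fix $\eta\in(0,1)$, $0<\gamma_1<1<\gamma_2$, $\Cns>0$, and $\x_0\in\R^n$, and set $\Delta_0=\|\g_0\|$. For $k=0,1,\dots$, stop if $\|\g_k\|<\epsilon$. Otherwise perform the applicable step below.
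\begin{itemize}
\item[(F)] \emph{Far field: $\|\g_k\|\ge\delta^2$.} Take a safeguarded step $\s_k$ for $(\Delta_k,-\g_k/\|\g_k\|)$. The iteration is successful if
\begin{equation}\label{eq:tests}
f_k-T_p(\x_k,\s_k)\ge\frac{\delta^2\Delta_k}{p+1}
\qquad\text{and}\qquad
\rho_k:=\frac{f_k-f(\x_k+\s_k)}{f_k-T_p(\x_k,\s_k)}>\eta .
\end{equation}
In that case set $\x_{k+1}=\x_k+\s_k$ and $\Delta_{k+1}=\gamma_2\Delta_k$. Otherwise set $\x_{k+1}=\x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$.

\item[(N)] \emph{Near-stationary nonconvex: $\|\g_k\|<\delta^2$ and $\lambda_k\le\delta$.} Take a safeguarded step $\s_k$ for $(\Cns\delta,\bu_k)$. Set $\x_{k+1}=\x_k+\s_k$ and choose $\Delta_{k+1}\in[\Cns\delta,\gamma_2\Cns\delta]$.

\item[(C)] \emph{Near-stationary convex: $\|\g_k\|<\delta^2$ and $\lambda_k>\delta$.} With $c\in[\delta,\lambda_k]$, let $\s_k$ minimize $T_p(\x_k,\cdot)$ over
$\Omega_k:=\{\s:\|\s\|\le4\|\g_k\|/c\}$.
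Set $\x_{k+1}=\x_k+\s_k$. If this point fails the stopping test, refine it by a local Newton-type method.
\end{itemize}
\end{algo}

We call (F) and (N) \emph{boundary iterations}. The radius passed on by (N) is left implicit in~\cite{ZCZ}. Our formulation allows the reset radius to be kept or expanded. Remark~\ref{rem:variants} covers restoring the previous radius, as well as inexact minimization in (C).

\section{The Cubic Polynomial on the Sphere}\label{sec:cubic}

Let $D$ be the unit sphere of $\R^n$. For a symmetric third-order tensor $\bT$, a symmetric matrix $\bH$, and a vector $\g$, consider
\[
T_3(\x)=\bT[\x]^3+\x^\top\bH\x+\g^\top\x=\T[\tilde\x]^3 .
\]
The symmetric tensor $\T$ has entries $\T_{ijl}=\bT_{ijl}$, $\T_{0ij}=\bH_{ij}/3$, $\T_{00i}=\g_i/3$, and $\T_{000}=0$, for $1\le i,j,l\le n$. Let $\B$ be the tensor obtained by replacing $\bH$ with $\bH-\alpha I$. The shifted polynomial and its multilinear formulation are
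\[
\tilde T_3(\x):=T_3(\x)-\alpha\|\x\|^2=\B[\tilde\x]^3,
\qquad
\tilde F(\x,\y,\z):=\B[\tilde\x,\tilde\y,\tilde\z].
\]

\begin{theorem}\label{thm:cubic}
Let $\alpha\ge\alpha_0:=3\|\bT\|+\|\bH\|$. Then $\min_{D^3}\tilde F=\min_D\tilde T_3$. If $(\x,\y,\z)$ minimizes $\tilde F$ on $D^3$, then each of $\x,\y,\z$ minimizes $T_3$ on $D$. If also $\alpha>\alpha_0$, then $\x=\y=\z$.
\end{theorem}

\begin{proof}
A symmetric trilinear form expands like a product of commuting variables. We may therefore apply to $\B$ the classical identity
\[
X^3+Y^3+Z^3-3XYZ=\tfrac12(X+Y+Z)\big((X-Y)^2+(Y-Z)^2+(Z-X)^2\big).
\]
Let $\x,\y,\z\in D$. The sum of $\tilde\x,\tilde\y,\tilde\z$ has leading coordinate $3$, and their differences have leading coordinate $0$. With $\bd$ running through $\x-\y$, $\y-\z$, $\z-\x$, we obtain
\begin{align*}
\tilde T_3(\x)+\tilde T_3(\y)+\tilde T_3(\z)-3\tilde F(\x,\y,\z)
&=\frac12\sum_{\bd}\Big(\bT[\x+\y+\z,\bd,\bd]+\bd^\top(\bH-\alpha I)\bd\Big)\\
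&\le-\frac{\alpha-\alpha_0}{2}\sum_{\bd}\|\bd\|^2 .
\end{align*}
Thus $\tilde F\ge\min_D\tilde T_3$ on $D^3$, and this value is attained on the diagonal. Equality forces each block to minimize $\tilde T_3$, which equals $T_3-\alpha$ on $D$. When $\alpha>\alpha_0$, it also forces every $\bd$ to vanish.
\end{proof}

\begin{remark}
By the Cauchy--Schwarz inequality,
\[
\alpha_0\le3\|\bT\|_F+\|\bH\|_F\le\sqrt{12}\,\big(\|\bT\|_F^2+\tfrac13\|\bH\|_F^2\big)^{1/2}\le2\sqrt3\,\|\T\|_F .
\]
Theorem~\ref{thm:cubic} therefore contains Theorems~3.1 and~3.2 of~\cite{ZCZ}, which assume $\alpha\ge3\sqrt2\,\|\T\|_F$. Under that assumption the optimal blocks always coincide, unless $\T=0$.
\end{remark}

\section{Convergence and Complexity Analysis}\label{sec:complexity}

The proof needs one fact about each regime. The table lists these facts and the statements of~\cite{ZCZ} that they replace.

\begin{center}
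\begin{tabular}{lll}
\hline
Regime & Fact & Counterpart in \cite{ZCZ}\\
\hline
(F) & small radii succeed (Lemma~\ref{lem:far}) & Thms.~4.1--4.2, Cor.~4.1, Lemmas~4.2--4.3\\
(N) & $f$ drops by $\delta^2\|\s_k\|$ (Lemma~\ref{lem:near}) & Thms.~4.3--4.4\\
(C) & the method stops (Lemma~\ref{lem:convex}) & Lemma~4.4, Thm.~4.5, Cor.~4.2\\
\hline
\end{tabular}
\end{center}

\subsection{Assumptions and Taylor estimates}

Each assumption below follows from the one with the same number in~\cite{ZCZ}, together with the choice of $\Cns$ made there.

\begin{assumption}\label{A1}
The function $f$ is $p$ times continuously differentiable, $f\ge\flow$, and $\nabla^pf$ is Lipschitz continuous with constant $(p-1)!\,L$, where $L>0$.
\end{assumption}

\begin{assumption}\label{A2}
At every iterate, $\|\nabla^jf(\x_k)\|\le\Lambda_j$ for $2\le j\le p$.
\end{assumption}

As in~\cite{ZCZ}, put $\Lambda_{p+1}:=Lp!/(1-\eta)$.

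\begin{assumption}\label{A3}
There is a constant $\tilde\Lambda_3>0$ such that $\nabla^3f(\x_k)[\bu_k]^3\le-\tilde\Lambda_3$ at every iteration of type {\rm(N)} with $\lambda_k>-\delta$.
\end{assumption}

\begin{assumption}\label{A4}
We have $\Cns\ge\max\{2p,6/\tilde\Lambda_3\}$, and $\epsilon$ is so small that
\[
\frac{\Lambda_j}{j!}(\Cns\delta)^{j-2}\le\frac{\delta}{2p}\qquad(4\le j\le p+1).
\]
\end{assumption}

\begin{assumption}\label{A5}
At an iteration of type {\rm(C)}, the radius $r=4\|\g_k\|/c$ of $\Omega_k$ satisfies
\[
\frac{\Lambda_j}{(j-2)!}\,r^{j-2}\le\frac cp\quad(3\le j\le p)
\qquad\text{and}\qquad Lr^p\le\epsilon .
\]
\end{assumption}

Assumption~\ref{A5} consists of the bounds on $\|\g_k\|$ required by \cite[Assumption~4.5]{ZCZ}, rewritten in terms of $r$. We do not need the further clause there about a Newton-type solver.

Under Assumption~\ref{A1}, Taylor's theorem gives
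\begin{align}
|f(\x+\s)-T_p(\x,\s)|&\le\frac{L}{p(p+1)}\|\s\|^{p+1}\le\frac{\Lambda_{p+1}}{(p+1)!}\|\s\|^{p+1},\label{eq:taylor0}\\
\|\nabla f(\x+\s)-\nabla_\s T_p(\x,\s)\|&\le\frac Lp\|\s\|^p.\label{eq:taylor1}
\end{align}

\subsection{Far-field regime}

Set $M:=\sum_{j=2}^{p+1}\Lambda_j/j!$ and $\mu:=\min\{1,(1-\eta)/(2M)\}$.

\begin{lemma}\label{lem:far}
An iteration of type {\rm(F)} with $\Delta_k\le\mu\delta^2$ is successful.
\end{lemma}

\begin{proof}
We have $\Delta_k\le1$ and $M\Delta_k\le(1-\eta)\delta^2/2$. By \eqref{eq:safeguard},
\[
f_k-T_p(\x_k,\s_k)\ge\|\g_k\|\Delta_k-M\Delta_k^2>\tfrac12\delta^2\Delta_k .
\]
By \eqref{eq:taylor0}, the model error is at most $M\Delta_k^2\le\frac12(1-\eta)\delta^2\Delta_k$. Hence $|\rho_k-1|<1-\eta$, and both tests in \eqref{eq:tests} hold.
\end{proof}

\subsection{Near-stationary nonconvex regime}

\begin{lemma}\label{lem:near}
An iteration of type {\rm(N)} satisfies $f_k-f_{k+1}\ge\delta^2\|\s_k\|$.
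\end{lemma}

\begin{proof}
Let $r=\|\s_k\|=\Cns\delta$. The quadratic and cubic terms combine into an effective curvature
\[
q:=\lambda_k+\frac r3\nabla^3f(\x_k)[\bu_k]^3\le-\delta .
\]
Indeed, if $\lambda_k\le-\delta$, this follows from the sign of $\bu_k$. Otherwise $q\le\delta-\Cns\tilde\Lambda_3\delta/3\le-\delta$ by Assumptions~\ref{A3} and~\ref{A4}. Now \eqref{eq:safeguard}, \eqref{eq:taylor0}, and Assumption~\ref{A4} give
\[
f_{k+1}-f_k\le\|\g_k\|r+\frac q2r^2+\sum_{j=4}^{p+1}\frac{\Lambda_j}{j!}r^j
\le\delta^2r-\frac\delta2r^2+\frac{p-2}{2p}\,\delta r^2
=\delta^2r-\frac{\delta r^2}{p}.
\]
Since $r\ge2p\delta$, the right-hand side is at most $-\delta^2r$.
\end{proof}

\subsection{Near-stationary convex regime and the overall bound}

\begin{lemma}\label{lem:convex}
An iteration of type {\rm(C)} gives $\|\nabla f(\x_k+\s_k)\|<\epsilon$. The method therefore stops, without refinement.
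\end{lemma}

\begin{proof}
Let $r=4\|\g_k\|/c>0$. Assumption~\ref{A5} gives $\Lambda_jr^j/j!\le cr^2/(6p)$ for $3\le j\le p$. Hence, for $\|\s\|=r$,
\[
T_p(\x_k,\s)-T_p(\x_k,\mathbf 0)\ge cr^2\Big(-\frac14+\frac12-\frac16\Big)>0 .
\]
So $\s_k$ is interior to $\Omega_k$, and $\nabla_\s T_p(\x_k,\s_k)=\mathbf 0$. By \eqref{eq:taylor1}, $\|\nabla f(\x_k+\s_k)\|\le Lr^p/p<\epsilon$.
\end{proof}

We can now prove \cite[Theorem~4.6]{ZCZ}, with explicit constants.

\begin{theorem}[Overall evaluation complexity]\label{thm:main}
Suppose that Assumptions~\ref{A1}--\ref{A5} hold and that $\Delta_0\ge\kappa_0\delta^2$ for a constant $\kappa_0>0$. Put $\kappa:=\min\{\kappa_0,\gamma_1\mu\}$ and $\theta:=\eta/(p+1)$. Then Algorithm~\ref{alg} performs at most
\begin{equation}\label{eq:bound}
\frac{1}{(1-\gamma_1)\kappa}\left(\frac{\Delta_0}{\delta^2}+\frac{\gamma_2(f_0-\flow)}{\theta\,\delta^4}\right)
\end{equation}
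boundary iterations, followed by at most one iteration of type {\rm(C)}. At most $(f_0-\flow)/(\Cns\delta^3)$ iterations are of type {\rm(N)}. In particular, the method returns a point with $\|\nabla f\|<\epsilon$ after
\[
O(\delta^{-4})=O\big(\epsilon^{-\frac{p+1}{p}}\big)
\]
evaluations of $f$ and its derivatives.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:convex}, only the last iteration can be of type (C). Suppose that $0,\dots,N-1$ are boundary iterations, and let $\ell_k:=\|\x_{k+1}-\x_k\|$. For every $k<N$,
\begin{equation}\label{eq:three}
f_k-f_{k+1}\ge\theta\delta^2\ell_k,\qquad
\Delta_{k+1}\le\gamma_1\Delta_k+\gamma_2\ell_k,\qquad
\Delta_k\ge\kappa\delta^2 .
\end{equation}
The first inequality is trivial for a rejected step, and otherwise follows from \eqref{eq:tests} or Lemma~\ref{lem:near}. The second is read off the update rules. The third follows by induction: by Lemma~\ref{lem:far}, (F) shrinks only radii larger than $\mu\delta^2$, while (N) passes on a radius of at least $\Cns\delta\ge\kappa\delta^2$.

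Summing the three inequalities over $k<N$ and using them in reverse order gives
\[
(1-\gamma_1)N\kappa\delta^2\le(1-\gamma_1)\sum_{k<N}\Delta_k
\le\Delta_0+\gamma_2\sum_{k<N}\ell_k
\le\Delta_0+\frac{\gamma_2(f_0-\flow)}{\theta\delta^2}.
\]
This proves \eqref{eq:bound}. No boundary iteration increases $f$, and each one of type (N) lowers it by at least $\Cns\delta^3$, which gives the second count. Finally, each iteration requires evaluations at one new point, and $\Delta_0=\|\g_0\|$ does not depend on $\epsilon$.
\end{proof}

\begin{remark}[Returns to the far field]
A step of type (N) resets the radius and may raise the gradient norm above $\delta^2$ again. The count of unsuccessful iterations in \cite[Lemma~4.3]{ZCZ} multiplies consecutive far-field updates, so it needs an extra argument to account for such resets. The inequalities \eqref{eq:three} hold for any ordering of the regimes.
\end{remark}

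\begin{remark}[Variants]\label{rem:variants}
The complexity order is the same under the following other readings of~\cite{ZCZ}.
\begin{enumerate}
\item[(i)] Suppose that (N) restores the previous radius, so that $\Delta_{k+1}=\Delta_k$. Sum the radius recursion over the iterations of type (F) only. Then \eqref{eq:bound} bounds their number, and the count for (N) is unchanged.
\item[(ii)] Step (C) may return any $\s_k\in\Omega_k$ with $\|\nabla_\s T_p(\x_k,\s_k)\|\le\epsilon/2$. Such points exist by the proof of Lemma~\ref{lem:convex}, and \eqref{eq:taylor1} gives $\|\nabla f(\x_k+\s_k)\|\le\epsilon/2+\epsilon/p<\epsilon$.
\item[(iii)] Suppose that $Lr^p\le\epsilon$ is omitted from Assumption~\ref{A5}, as in the argument of \cite[Corollary~4.2]{ZCZ}. Since $r\le4\delta$, the proof of Lemma~\ref{lem:convex} still gives $\|\nabla f(\x_k+\s_k)\|\le(4^pL/p)\,\epsilon^{(p+1)/4}$. For $p\ge4$ and small $\epsilon$, this is below $\epsilon$. For $p=3$ it is $O(\epsilon)$, and \cite[Assumption~4.5]{ZCZ} postulates that the local solver then finishes in $O(\log\log(1/\epsilon))$ evaluations.
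\end{enumerate}
\end{remark}

\section{Conclusion}

The complexity of Ada--HTM follows from the three inequalities in \eqref{eq:three}. The available decrease in $f$ bounds the length of the path, the length of the path bounds the sum of the radii, and no radius is smaller than $\kappa\delta^2$. Like the original theorem, the result is conditional on cubic nondegeneracy and on the local bounds in the convex regime. The equivalence behind the cubic subproblem solver follows separately from one polynomial identity.

\end{document}
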